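\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}

\title{Fine-tuning Diffusion Models under Weak Regularization:\\ Sharp Threshold and Horizon-Free Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Reward fine-tuning of a diffusion model is a discrete-time control problem with a Kullback--Leibler (KL) penalty of weight $\beta$. Han, Razaviyayn and Xu proved that their policy iteration algorithm, PI-FT, converges linearly when the reward and the pre-trained score have Lipschitz gradients and $\beta$ is large. The weight they require grows exponentially with the diffusion horizon and does not vanish with the step size. We determine how large $\beta$ has to be. Suppose that the reward is $L$-Lipschitz with oscillation $\Delta$, that each denoising step adds noise of standard deviation at most $\sigma$, and that the pre-trained dynamics expand at rate at most $\Lambda$. Then the problem is well posed and PI-FT converges linearly whenever
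\[
\beta>\sqrt{2/\pi}\,\sigma L+(4/\pi)\,\sigma^2\Lambda\Delta ,
\]
with error bounds that involve neither the dimension nor the number of steps. The constant $\sqrt{2/\pi}$ is optimal, and the second term is necessary up to an absolute factor when $\sigma^2\Lambda\le1$. For small steps we also show that updating all time steps simultaneously reaches a value gap of $\beta\epsilon$ in $O(\Delta/\beta+\log(1/\epsilon))$ rounds, with an absolute constant. Finally, we prove the linear rate that Han, Razaviyayn and Xu conjectured for linearly parameterized scores, and we give a global, explicit, doubly exponential rate in continuous time.
\end{abstract}

\section{Introduction}

Diffusion models generate data by passing Gaussian noise through a long sequence of small denoising steps \cite{Ho20}. Training one is expensive, so a pre-trained model is usually adapted to a new task by fine-tuning it against a reward \cite{Black,Fan}. A KL penalty keeps the new model near the old one, and its weight $\beta$ decides how much the model can change. Useful gains call for a small weight. The experiments in \cite{HRX}, for example, use $\beta=0.01$ by default and report limited gains for larger values.

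The convergence theory covers the opposite regime. Han, Razaviyayn and Xu \cite{HRX} formulated the fine-tuning of a denoising diffusion probabilistic model (DDPM) as a control problem and proved that PI-FT converges globally at a linear rate. For a constant weight and the standard schedule of \cite{Ho20}, their hypothesis forces $\beta$ to exceed $2\times10^4$ times the Lipschitz constant of the reward gradient (Remark~\ref{rem:compare}). This paper asks how much regularization is actually needed, and whether the dimension and the horizon have to enter the rate.

\subsection*{Our work and contributions.}
We study the control problem of \cite{HRX} without changing it.

First, we locate the threshold for well-posedness (Theorem~\ref{thm:reg} and Proposition~\ref{prop:sharp}). For bounded Lipschitz rewards it is $\sqrt{2/\pi}\,\sigma L+O(\sigma^2)$, in the worst case over all dimensions and horizons. Thus every $\beta>0$ is allowed once the steps are small. We do not assume that the reward or the score is differentiable. If $\beta>\sqrt{2/(\pi e)}\,\Delta$, they need not even be continuous.

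Second, PI-FT converges throughout this range (Theorem~\ref{thm:main}). The theorem also applies to every problem covered by \cite[Theorem 3.1]{HRX}, including those with unbounded rewards. With contraction factor $\kappa$ and $m$ updates per step, the value gap is at most $8\kappa^{2m}$ times the expected penalty paid by the optimal control, once $m$ exceeds a logarithmic burn-in. The bound in \cite{HRX} instead multiplies errors by a product over all later steps.

Third, we analyze a synchronous version of PI-FT, which updates all time steps from trajectories of the current model (Theorem~\ref{thm:sync}). Each round lowers the worst-case value gap by a fixed multiple of $\beta$ until the gap is of order $\beta$, and fast convergence follows. No distribution mismatch coefficient appears.

Fourth, we address the two directions proposed in \cite[Section 4]{HRX}. Theorem~\ref{thm:param} proves the conjectured linear rate of the parameterized policy gradient method. Theorem~\ref{thm:cont} shows that continuous-time policy iteration needs at most $\Delta/\beta+\log_2\log_2(1/\epsilon)+O(1)$ iterations.

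As in \cite{HRX}, all expectations are exact. Our bounds count updates, and they do not bound the number of samples needed to estimate an update.

\subsection*{Related literature.}

\paragraph{Fine-tuning of diffusion models.}
Reward fine-tuning by reinforcement learning (RL) was developed in \cite{Black,Fan}, and continuous-time control formulations appear in \cite{Tang,AM}. The closest work is \cite{HRX}, from which we take the model, the algorithm PI-FT, and the idea of exploiting concavity of the one-step problem. We know of no later work that weakens its condition on $\beta$. Mou \cite{Mou} gives statistical guarantees for learning the continuous-time value function. Moitra, Risteski and Rohatgi \cite{MRR} show that sampling from a reward-tilted model can be computationally hard. Those two papers concern costs that we do not count.

\paragraph{Continuous-time control.}
Policy iteration for controlled diffusions converges exponentially \cite{KSS}, and super-exponentially in the entropy-regularized setting of \cite{MWZ}. Inexact and proximal updates are studied in \cite{Jiao,YDT}. For general viscous Hamilton--Jacobi equations, Gomes, Guo, Kim, Tran and Zhang \cite{Gomes} prove a global bound $C2^{-n}$, where $C$ depends on the horizon and the Hamiltonian. They also prove quadratic convergence in a neighborhood whose size depends on the dimension, the horizon and H\"older norms of the solution. We treat only the quadratic Hamiltonian of fine-tuning, for which we obtain a global recursion with no problem-dependent constants. Lipschitz bounds that are uniform in the horizon were obtained for controlled diffusions by Conforti \cite{Conforti}, using reflection coupling. Ours is a discrete form of Bernstein's method, in the spirit of Hamilton's gradient estimate \cite{Hamilton}. The exponential test functions in our comparison arguments are familiar from quadratic backward stochastic differential equations \cite{Kob}.

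\paragraph{RL theory.}
Global rates for policy gradient methods usually involve the effective horizon or a distribution mismatch coefficient; see \cite{BR,Cen}, and \cite{BK} for finite horizons. We use several standard tools: Gaussian smoothing \cite{DBW}, the likelihood-ratio gradient \cite{Williams}, the performance difference identity \cite{KL}, and gradient domination \cite{Polyak}.

\subsection*{Notations and Organization.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\Lip V$ for the Lipschitz constant of $V$, and $\osc V=\sup V-\inf V$. The vectors $W,W_0,W_1,\dots$ are independent standard Gaussians in $\R^d$. All functions are Borel. Numbered results of \cite{HRX} refer to its August 2025 version.

Section~\ref{sec:setup} contains the control problem, its regularity, and the examples showing sharpness. Section~\ref{sec:alg} states the two algorithms and proves their convergence. Section~\ref{sec:disc} treats the parameterized and continuous-time problems.

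\section{Problem set-up and regularity results}\label{sec:setup}

\subsection{Problem set-up}

\paragraph{The pre-trained and fine-tuned models.}
Fix $\alpha_t\in(0,1)$ and $\sigma_t,\beta_t>0$ for $0\le t<T$. Throughout,
\[
\beta=\min_t\beta_t,\qquad \sigma=\max_t\sigma_t .
\]
A score $u=(u_t)$ defines the sampler
\[
Y_{t+1}=\frac{1}{\sqrt{\alpha_t}}\big(Y_t+(1-\alpha_t)u_t(Y_t)\big)+\sigma_tW_t,\qquad Y_0\sim\mathcal N(0,I_d).
\]
The pre-trained model uses $u_t=s_t^{\rm pre}$. Fine-tuning maximizes the expectation of a terminal reward $r(Y_T)$ minus, at each step $t$, $\beta_t$ times the KL divergence of the new transition law from the pre-trained one. A random reward enters only through its mean $r$.

\paragraph{Stochastic control formulation.}
It is convenient to measure the change of score in units of the noise. Put
\[
b_t(y)=\frac{y+(1-\alpha_t)s_t^{\rm pre}(y)}{\sqrt{\alpha_t}},\qquad
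c_t=\frac{\sqrt{\alpha_t}\,\sigma_t}{1-\alpha_t},\qquad u_t=s_t^{\rm pre}+c_ta_t .
\]
Then $Y_{t+1}=b_t(Y_t)+\sigma_t(a_t(Y_t)+W_t)$, and the one-step divergence is $|a_t(Y_t)|^2/2$. Let $\E^a_{t,y}$ denote expectation for this chain started from $Y_t=y$. The control $a$ is \emph{admissible} if $\E^a_{t,y}\sum_{k\ge t}|a_k(Y_k)|^2<\infty$ for all $(t,y)$. For admissible controls define
\[
V^a_t(y)=\E^a_{t,y}\Big[r(Y_T)-\sum_{k=t}^{T-1}\frac{\beta_k}{2}|a_k(Y_k)|^2\Big],\qquad V_t^*(y)=\sup_aV_t^a(y).
\]
A control is \emph{optimal} if it attains the supremum at every $(t,y)$. The one-step objective associated with a continuation value $V$ is
\[
Q_t[V](y,a)=\E\,V\big(b_t(y)+\sigma_t(a+W)\big)-\frac{\beta_t}{2}|a|^2,\qquad a\in\R^d .
\]

\subsection{Regularity and well-posedness}
In discrete time we always suppose that at least one of the following assumptions holds.

\begin{Assumption}[Lipschitz data]\label{ass:lip}
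The reward $r$ is $L$-Lipschitz and each $b_t$ is $\ell_t$-Lipschitz.
\end{Assumption}

\begin{Assumption}[Bounded reward]\label{ass:bdd}
The reward satisfies $\osc r\le\Delta<\infty$.
\end{Assumption}

If $s_t^{\rm pre}$ is $L^s$-Lipschitz, one can take $\ell_t=(1+(1-\alpha_t)L^s)/\sqrt{\alpha_t}$. For the DDPM choice $\sigma_t^2=1/\alpha_t-1$ this gives $\ell_t^2=1+\sigma_t^2\big(1+2L^s+(1-\alpha_t)(L^s)^2\big)$. Hence
\begin{equation}\label{eq:Lambda}
\ell_t^2\le1+\Lambda\sigma_t^2\qquad(0\le t<T)
\end{equation}
holds with $\Lambda=1+3L^s$ whenever $(1-\alpha_t)L^s\le1$ for all $t$. We call any $\Lambda\ge0$ satisfying \eqref{eq:Lambda} an \emph{expansion rate}.

The one-step objective sees the continuation value only after Gaussian smoothing. We record the standard smoothing estimates with explicit constants.

\begin{Lemma}[Gaussian smoothing]\label{lem:smooth}
Let $V$ be Lipschitz or bounded, let $s>0$, and put $G(z)=\E V(z+sW)$. Then $G$ is smooth, its derivatives of each positive order are bounded, and $s\nabla G(z)=\E[V(z+sW)W]$. Moreover,
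\begin{align}
|\nabla G|&\le\Lip V, & s\|\nabla^2G\|&\le\sqrt{2/\pi}\,\Lip V,\label{eq:sm1}\\
s|\nabla G|&\le\osc V/\sqrt{2\pi}, & s^2\|\nabla^2G\|&\le\sqrt{2/(\pi e)}\,\osc V.\label{eq:sm2}
\end{align}
Both constants in \eqref{eq:sm2} are smaller than $1/2$.
\end{Lemma}

\begin{proof}
The first assertions follow by differentiating the Gaussian density, using $\nabla G(z)=\E\nabla V(z+sW)$ in the Lipschitz case. Let $\nu$ be a unit vector and $Z=\nu\cdot W$. In the Lipschitz case $s\,\partial_\nu^2G(z)=\E[\partial_\nu V(z+sW)Z]$, and $\E|Z|=\sqrt{2/\pi}$ gives \eqref{eq:sm1}. In the bounded case $s\,\partial_\nu G=\E[VZ]$ and $s^2\partial^2_\nu G=\E[V(Z^2-1)]$. For a centered variable $N$ we have $|\E[VN]|\le\osc V\cdot\E N_+$. Since $\E Z_+=1/\sqrt{2\pi}$ and $\E(Z^2-1)_+=\sqrt{2/(\pi e)}$, \eqref{eq:sm2} follows.
\end{proof}

The analysis is governed by two dimensionless numbers. With $G_t(z)=\E V^*_{t+1}(z+\sigma_tW)$, they are
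\[
\rho_t=\frac{\sigma_t}{\beta_t}\sup_z|\nabla G_t(z)|,\qquad
\kappa_t=\frac{\sigma_t^2}{\beta_t}\sup_z\|\nabla^2G_t(z)\| .
\]
Under Assumption~\ref{ass:lip} we also set $\Gamma_T=0$, $L_T=L$ and, for $t<T$,
\begin{equation}\label{eq:Lt}
\Gamma_t=\max_{t\le k<T}\frac{\beta_k(\ell_k^2-1)_+}{\sigma_k^2},\qquad
L_t=\min\Big\{L\prod_{k=t}^{T-1}\ell_k,\ \sqrt{L^2+2\Gamma_t\Delta}\Big\}.
\end{equation}
The second entry of the minimum is omitted if Assumption~\ref{ass:bdd} is not in force.

\begin{Theorem}[Regularity and well-posedness]\label{thm:reg}
For all positive weights, an optimal control exists and $V_t^*(y)=\max_aQ_t[V_{t+1}^*](y,a)$. Every optimal control satisfies
\begin{equation}\label{eq:foc}
a_t^*(y)=\frac{\sigma_t}{\beta_t}\nabla G_t\big(b_t(y)+\sigma_ta_t^*(y)\big),
\end{equation}
and so $|a_t^*|\le\rho_t$. In addition:
\begin{enumerate}[(i)]
\item Under Assumption~\ref{ass:lip}, $V_t^*$ is $L_t$-Lipschitz, $\rho_t\le\sigma_tL_{t+1}/\beta_t$, and $\kappa_t\le\sqrt{2/\pi}\,\sigma_tL_{t+1}/\beta_t$.
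\item Under Assumption~\ref{ass:bdd}, $\rho_t\le\Delta/(\sqrt{2\pi}\beta_t)$ and $\kappa_t\le\sqrt{2/(\pi e)}\,\Delta/\beta_t$.
\item If $\kappa_t<1$, then $a_t^*$ is unique. Moreover $a_t^*=A_t\circ b_t$ and $V_t^*=U_t\circ b_t$, where $A_t$ and $U_t$ are smooth, their derivatives of each positive order are bounded, and $\nabla U_t=\beta_tA_t/\sigma_t$.
\end{enumerate}
\end{Theorem}

The main case is a constant weight, with both assumptions in force and expansion rate $\Lambda$. Then $\Gamma_t\le\beta\Lambda$, so
\begin{equation}\label{eq:kappa}
\rho_t\le\bar\rho:=\frac{\sigma}{\beta}\sqrt{L^2+2\beta\Lambda\Delta},\qquad \kappa_t\le\bar\kappa:=\sqrt{2/\pi}\,\bar\rho .
\end{equation}
Neither $T$ nor $d$ appears. If
\begin{equation}\label{eq:threshold}
\beta>\beta_*:=\sqrt{\frac2\pi}\,\sigma L+\frac4\pi\,\sigma^2\Lambda\Delta ,
\end{equation}
then $\bar\kappa^2\le\beta_*/\beta<1$, and part (iii) applies at every step. Part (iii) also shows that $u_t^*$ and $V_t^*$ are as smooth as the pre-trained score, however rough the reward is. In particular, they are Lipschitz with Lipschitz gradients whenever $s_t^{\rm pre}$ is, which is the regularity obtained in \cite[Theorem 2.8]{HRX}.

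The proof propagates only a first-order bound backward in time, since smoothing supplies the second derivative at each step. The horizon drops out for the following reason. Expansion of the dynamics increases $|\nabla V_t^*|^2$ by at most a multiple of the penalty paid at that step, and the total expected penalty is at most $\Delta$.

\begin{proof}
\underline{Step 1: Dynamic programming.}
For the moment define $V_T^*=r$ and $V_t^*=U_t\circ b_t$, where
\[
U_t(z)=\sup_a\big\{G_t(z+\sigma_ta)-\beta_t|a|^2/2\big\}.
\]
We argue backward in $t$. By Lemma~\ref{lem:smooth}, $G_t$ is smooth and Lipschitz. So the supremum is attained, every maximizer satisfies the first-order condition in \eqref{eq:foc}, and $\Lip U_t\le\Lip G_t$. Under Assumption~\ref{ass:lip} this gives $\Lip V_t^*\le L\prod_{k\ge t}\ell_k$. Under Assumption~\ref{ass:bdd} we get $\inf r\le V_t^*\le\sup r$, where the lower bound comes from $a=0$.

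Put $D_t(y,a)=V_t^*(y)-Q_t[V^*_{t+1}](y,a)\ge0$. For an admissible control, telescoping gives
\begin{equation}\label{eq:pdl}
V_t^*(y)-V_t^a(y)=\E^a_{t,y}\sum_{k=t}^{T-1}D_k\big(Y_k,a_k(Y_k)\big).
\end{equation}
All terms are integrable: either the $V_k^*$ are bounded, or they are Lipschitz and the $Y_k$ are square integrable. The lexicographically smallest maximizer is a bounded Borel control with $D_k=0$. Thus $V^*$ is the optimal value, and a control is optimal exactly when it selects a maximizer at every $(t,y)$. Part (ii) now follows from \eqref{eq:sm2}.

\underline{Step 2: A Lipschitz bound independent of the horizon.}
Suppose that both assumptions hold. We claim that
\begin{equation}\label{eq:bern}
|\nabla V_t^*|^2\le L^2+2\Gamma_t(\sup r-V_t^*)\qquad\text{almost everywhere.}
\end{equation}
This holds at $t=T$. Assume it at $t+1$, and let $y$ be a point where $V_t^*$ is differentiable. Let $a^*$ be a maximizer at $y$, and put
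\[
Y'=b_t(y)+\sigma_t(a^*+W),\qquad p=\nabla G_t(b_t(y)+\sigma_ta^*)=\E\nabla V^*_{t+1}(Y')=\beta_ta^*/\sigma_t .
\]
Using the same action $a^*$ at a nearby point $y'$ gives
\[
V_t^*(y')-V_t^*(y)\ge G_t(b_t(y')+\sigma_ta^*)-G_t(b_t(y)+\sigma_ta^*)\ge-(|p|+o(1))\,\ell_t|y'-y| .
\]
Hence $|\nabla V_t^*(y)|\le\ell_t|p|$. The variable $Y'$ has a density, and $\Gamma_{t+1}\le\Gamma_t$. So Jensen's inequality and the induction hypothesis yield
\[
|\nabla V_t^*(y)|^2\le|p|^2+\Gamma_t\beta_t|a^*|^2
\le L^2+2\Gamma_t\Big(\sup r-\E V^*_{t+1}(Y')+\frac{\beta_t}{2}|a^*|^2\Big).
\]
The bracket equals $\sup r-V_t^*(y)$, which proves \eqref{eq:bern}. Since $\sup r-V_t^*\le\Delta$, we obtain $\Lip V_t^*\le L_t$. The rest of (i) follows from \eqref{eq:sm1}.

\underline{Step 3: Uniqueness and smoothness.}
If $\kappa_t<1$, the Hessian of $D_t(y,\cdot)$ has its eigenvalues in $[(1-\kappa_t)\beta_t,(1+\kappa_t)\beta_t]$. So $D_t(y,\cdot)$ is strongly convex and
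\begin{equation}\label{eq:quad}
\frac{(1-\kappa_t)\beta_t}{2}|a-a_t^*(y)|^2\le D_t(y,a)\le\frac{(1+\kappa_t)\beta_t}{2}|a-a_t^*(y)|^2 .
\end{equation}
For the same reason, the problem defining $U_t(z)$ has a unique maximizer $A_t(z)$ for each $z$. By the implicit function theorem, $A_t$ is smooth and
\[
\sigma_t\nabla A_t=(I_d-H)^{-1}H,\qquad H(z)=\frac{\sigma_t^2}{\beta_t}\nabla^2G_t(z+\sigma_tA_t(z)),\qquad\|H\|\le\kappa_t .
\]
Differentiating this identity repeatedly bounds the higher derivatives. The chain rule and the first-order condition give $\nabla U_t=\beta_tA_t/\sigma_t$.
\end{proof}

\begin{Remark}[Comparison with the earlier condition]\label{rem:compare}
Besides Assumption~\ref{ass:lip}, \cite{HRX} assumes that $\nabla s_t^{\rm pre}$ is Lipschitz and that $\nabla r$ is $L_1^r$-Lipschitz. Its Theorem 2.8 defines bounds $L^{V^*}_{1,t}$ on $\Lip\nabla V_t^*$ and requires $\sigma_t^2L^{V^*}_{1,t+1}/\beta_t\le1-\lambda_t$ for some $\lambda_t\in(0,1)$. Its Theorem 3.1 has a stronger requirement. Either one implies $\kappa_t\le1-\lambda_t$, so the condition $\kappa_t<1$ contains both.

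The recursion defining those bounds gives $L^{V^*}_{1,t}\ge L^{V^*}_{1,t+1}/(\alpha_t\lambda_t)$. Take a constant weight, $L_1^r>0$ and $\sigma_t^2=1/\alpha_t-1$, and put $x_t=1/L^{V^*}_{1,t}$. Then $x_t\le\alpha_t(x_{t+1}-\sigma_t^2/\beta)$, that is, $x_t+1/\beta\le\alpha_t(x_{t+1}+1/\beta)$. Since $x_0>0$, the earlier condition forces
\[
\beta>L_1^r\Big(\prod_t\alpha_t^{-1}-1\Big).
\]
Refining the steps at a fixed total noise level does not reduce this bound. In the schedule of \cite{Ho20}, $1-\alpha_t$ varies linearly between $10^{-4}$ and $0.02$ over $1000$ steps, and the bound exceeds $2\times10^4L_1^r$. For the same schedule $\sigma=1/7$, and $\beta_*\le0.114\,L+0.026\,\Lambda\Delta$.
\end{Remark}

We next show that \eqref{eq:threshold} cannot be substantially weakened, even for linear scores in one dimension. We say that \emph{a corner forms} if, for some $t$, the optimal action at $y=0$ is not unique and $V_t^*$ is not differentiable at $0$.

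\begin{Proposition}[Sharpness]\label{prop:sharp}
Let $d=1$, $\sigma_t\equiv\sigma$, $\beta_t\equiv\beta$, $b_t(y)=\ell y$, and $L,\Delta>0$.
\begin{enumerate}[(i)]
\item Let $\ell=1$, $T\ge1$, and
\[
\beta<\sqrt{2/\pi}\,\sigma L\big(1-e^{-\Delta^2/(2\sigma^2L^2)}\big).
\]
For $r(y)=\min\{L|y|,\Delta\}$, a corner forms. For the reward $-r$, the iterates of PI-FT (Algorithm~\ref{alg:pift} below) at time $T-1$ fail to converge for all but countably many $y$ near $0$.
\item Let $\ell=1$ and $\beta<\sqrt{\pi/8}\,\sigma L$. For the smooth reward $r(y)=L\sqrt{1+y^2}$, a corner forms when $T$ is large.
\item Let $\ell=\sqrt{1+\Lambda\sigma^2}$ with $0<\Lambda\sigma^2\le1$, and let $\beta\le\sigma^2\Lambda\Delta/1000$. A corner forms for some $T$ and some smooth reward with $\osc r=\Delta$. The Lipschitz constant of this reward can be made arbitrarily small.
\end{enumerate}
\end{Proposition}

By (i), the worst-case threshold for fixed $L,\Delta,\Lambda$ is $\sqrt{2/\pi}\,\sigma L+O(\sigma^2)$. By (i) and (iii), it is within an absolute factor of $\beta_*$ whenever $\sigma L\le\Delta$ and $\sigma^2\Lambda\le1$. By (ii), adding the smoothness assumptions of \cite{HRX} cannot lower the sufficient weight $\sqrt{2/\pi}\,\sigma L$ for $\ell=1$ below $\pi/4$ of its value.

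\begin{proof}
All rewards here are even, so $V_t^*$ and $a\mapsto Q_t[V^*_{t+1}](0,a)$ are even. If the latter has a maximizer $a\ne0$, then $-a$ is also a maximizer. In that case $V_t^*$ is touched from below at $0$ by smooth functions with slopes $\pm\ell\beta a/\sigma$, and a corner forms. If no corner forms, then $a=0$ is optimal at $y=0$ for every $t$, and
\begin{equation}\label{eq:nocorner}
V_t^*(0)-V^*_{t+1}(0)=\E V^*_{t+1}(\sigma W)-V^*_{t+1}(0)\le\sqrt{2/\pi}\,\sigma\Lip V^*_{t+1}.
\end{equation}

(i) Let $\varphi$ be the standard normal density, let $R=\Delta/(\sigma L)$, and put
\[
h(x)=\frac1\beta\,\frac{d}{dx}\E\,r(\sigma(x+W))=\frac{\sigma L}{\beta}\int_0^R\big(\varphi(w-x)-\varphi(w+x)\big)\,dw .
\]
The function $h$ is odd, real analytic, and positive on $(0,\infty)$. Also $h'(0)=\sqrt{2/\pi}\,\sigma L(1-e^{-R^2/2})/\beta>1$. For the reward $r$, the last one-step objective at $y=0$ has second derivative $\beta(h'(0)-1)>0$ at $a=0$. So $0$ is not a maximizer.

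For the reward $-r$, put $x_j=y/\sigma+a_{T-1}^{(j)}(y)$. Then $x_0=y/\sigma$ and $x_{j+1}=y/\sigma-h(x_j)$. Every fixed point has $|x|\le|y|/\sigma$, so all fixed points are repelling when $y$ is small. The sequence can then converge only if $x_{j+1}=x_j$ for some $j$. As a function of $y$, the difference $x_{j+1}-x_j$ is real analytic, with derivative $(-h'(0))^{j+1}/\sigma\ne0$ at the origin. It therefore has countably many zeros.

(ii) Since $r(y)\ge Ly$, the constant control $\sigma L/\beta$ shows that $V_0^*(0)\ge T\sigma^2L^2/(2\beta)$. If no corner forms, \eqref{eq:nocorner} gives $V_0^*(0)\le L+T\sqrt{2/\pi}\,\sigma L$. These bounds are incompatible for large $T$.

(iii) Put $\gamma=\Lambda\sigma^2$ and $k=\lceil4/\gamma\rceil\le5/\gamma$. Since $1+\gamma\ge2^\gamma$, we have $\ell^{2k}\ge16$. After $j$ steps from $0$, the uncontrolled chain is centered Gaussian with variance $v_j=\sigma^2\sum_{i<j}\ell^{2i}$. Fix a smooth even function $\chi:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. For large $n$, take
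\[
T=n+k,\qquad R=\sqrt{2v_n\Delta/\beta},\qquad r(y)=\Delta\chi(y/R).
\]
Then $\Lip r\to0$ as $n\to\infty$.

The total penalty is $\beta$ times the KL divergence between the path laws. So the Gibbs variational inequality and the Gaussian tail bound give
\[
V_k^*(0)\le\beta\log\E^0_{k,0}\,e^{r(Y_T)/\beta}\le\beta\log\big(1+2e^{\Delta/\beta-R^2/(2v_n)}\big)=\beta\log3 .
\]
From $Y_0=0$, the deterministic control $a_t=2R\sigma\ell^{T-1-t}/v_T$ gives $Y_T$ mean $2R$, so its expected reward is at least $\Delta/2$. Its penalty is $2\beta R^2/v_T\le\Delta/4$, because $v_T\ge16v_n$. Therefore $V_0^*(0)-V_k^*(0)\ge\Delta/4-\beta\log3\ge0.24\,\Delta$.

If no corner forms, then \eqref{eq:nocorner} and Theorem~\ref{thm:reg}(i) give
\[
V_0^*(0)-V_k^*(0)\le\frac5\gamma\sqrt{\frac2\pi}\sqrt{\sigma^2(\Lip r)^2+2\beta\gamma\Delta}.
\]
For large $n$ the right side is below $0.18\,\Delta$, a contradiction.
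\end{proof}

\section{Algorithm development and convergence analysis}\label{sec:alg}

\subsection{Algorithms}
Both algorithms are built from the map suggested by \eqref{eq:foc}:
\begin{equation}\label{eq:T}
\cT_t[V](y,a)=\frac1{\beta_t}\E\Big[V\big(b_t(y)+\sigma_t(a+W)\big)W\Big]=a+\frac1{\beta_t}\nabla_aQ_t[V](y,a).
\end{equation}
For Lipschitz $V$ it equals $(\sigma_t/\beta_t)\E\nabla V(b_t(y)+\sigma_t(a+W))$. Thus Algorithm~\ref{alg:pift} is the algorithm of \cite{HRX}, written so that it also makes sense without differentiability.

\begin{algorithm}[H]
\caption{PI-FT, due to Han, Razaviyayn and Xu}\label{alg:pift}
\begin{algorithmic}[1]
\STATE \textbf{Input:} numbers of updates $m_0,\dots,m_{T-1}$. Set $\widehat V_T=r$.
\FOR{$t=T-1,\dots,0$}
\STATE Set $a_t^{(0)}=0$, and $a_t^{(j+1)}(y)=\cT_t[\widehat V_{t+1}](y,a_t^{(j)}(y))$ for $0\le j<m_t$.
\STATE Set $\widehat a_t=a_t^{(m_t)}$ and $\widehat V_t(y)=Q_t[\widehat V_{t+1}](y,\widehat a_t(y))$.
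\ENDFOR
\RETURN the scores $\widehat u_t=s_t^{\rm pre}+c_t\widehat a_t$ and their values $\widehat V_t$.
\end{algorithmic}
\end{algorithm}

PI-FT finishes step $t+1$ before it begins step $t$, so it has $T$ sequential stages. Algorithm~\ref{alg:sync} applies the same update to all steps at once. It then applies $\Pi_\rho$, the projection onto the ball $\{|a|\le\rho\}$, which caps the KL divergence of each step at $\rho^2/2$.

\begin{algorithm}[H]
\caption{Synchronous PI-FT}\label{alg:sync}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a radius $\rho>0$. Set $a_t^0=0$ for all $t$.
\FOR{$n=0,1,2,\dots$}
\STATE Let $V^n=V^{a^n}$ be the value of the current control.
\STATE For all $t$ and $y$, set $a_t^{n+1}(y)=\Pi_\rho\,\cT_t[V^n_{t+1}](y,a_t^n(y))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By the Markov property, the vector being projected is
\[
\frac1{\beta_t}\E^{a^n}_{t,y}\Big[\Big(r(Y_T)-\sum_{k>t}\frac{\beta_k}2|a_k^n(Y_k)|^2\Big)W_t\Big].
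\]
This is a likelihood-ratio gradient \cite{Williams} along trajectories of the current model. It uses no derivative of the reward or of the score.

\subsection{Convergence analysis}
Suppose that $\kappa_t<1$ for all $t$. The error of PI-FT will be measured against the expected penalty of the optimal control:
\[
\cC_t(y)=\E^{a^*}_{t,y}\sum_{k=t}^{T-1}\frac{\beta_k}2|a_k^*(Y_k)|^2,\qquad\cC=\sup_{t,y}\cC_t(y).
\]
We always have $\cC\le\frac12\sum_t\beta_t\rho_t^2<\infty$. Under Assumption~\ref{ass:bdd} we have $\cC\le\Delta$, because $\cC_t(y)=\E^{a^*}_{t,y}r(Y_T)-V_t^*(y)$.

\begin{Theorem}[Convergence of PI-FT]\label{thm:main}
Let $\kappa\in(0,1)$ satisfy $\kappa_t\le\kappa$ for all $t$. Run Algorithm~\ref{alg:pift} with $m_t\ge m\ge1$ for all $t$, where
\begin{equation}\label{eq:burn}
16\,m\,\kappa^{2m-1}(1+\cC/\beta)\le1-\kappa .
\end{equation}
Then, for all $t<T$ and $y\in\R^d$,
\begin{align}
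0\le V_t^*(y)-\widehat V_t(y)&\le8\kappa^{2m}\,\cC_t(y),\label{eq:val}\\
|\widehat u_t(y)-u_t^*(y)|&\le\kappa^m|u_t^*(y)-s_t^{\rm pre}(y)|+\frac{4c_t\,\cC}{(1-\kappa)\beta_t}\,\kappa^{2m}.\label{eq:ctl}
\end{align}
Under Assumption~\ref{ass:lip}, we also have
\begin{equation}\label{eq:grad}
\Lip(V_t^*-\widehat V_t)\le\frac{4\ell_t}{1-\kappa}\Big(L_{t+1}\kappa^{m+1}+\frac{4\,\cC}{\sigma_t}\kappa^{2m}\Big).
\end{equation}
\end{Theorem}

Condition \eqref{eq:burn} holds for all large $m$. For fixed $\kappa$, it holds once $m$ is of order $\log(2+\cC/\beta)$. In the setting of \eqref{eq:threshold} we may take $\kappa=\bar\kappa$ and replace $\cC$ by $\Delta$. The value gap is then at most $8\Delta\bar\kappa^{2m}$ for every $T$ and $d$. When $\sigma$ is small, $m=1$ is allowed, and one update per step gives a value gap of $O(\sigma^2)$.

Under the hypotheses of \cite[Theorem 3.1]{HRX} we may take $\kappa=1-\min_t\lambda_t$. Then \eqref{eq:ctl} and \eqref{eq:grad} give the rates $\kappa^m$ and $\kappa^{m+1}$ found there. The errors made at later steps now contribute only at order $\kappa^{2m}$.

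For Algorithm~\ref{alg:sync}, define the normalized gap
\[
M_n=\frac1\beta\sup_{t,y}\big(V_t^*(y)-V_t^n(y)\big).
\]
Under Assumption~\ref{ass:bdd}, $M_0\le\Delta/\beta$.

\begin{Theorem}[Convergence of synchronous PI-FT]\label{thm:sync}
Suppose that $\rho\ge\max\{\rho_t,\kappa_t\}$ for all $t$, and that $\rho(1+M_0)\le1/50$. Then, for all $n\ge0$,
\begin{equation}\label{eq:rec}
M_{n+1}\le\min\Big\{M_n-\frac{1-e^{-6M_n}}{13},\ \ 8\rho^2M_n+3M_n^2\Big\}.
\end{equation}
Consequently, for $0<\epsilon\le1/2$, we have $M_n\le\epsilon$ whenever
\begin{equation}\label{eq:count}
n\ge\lceil34M_0\rceil+\Big\lceil\log_2\log_2\frac1\epsilon\Big\rceil+\Big\lceil\frac{\log(1/\epsilon)}{\log(1/\rho)}\Big\rceil .
\end{equation}
\end{Theorem}

In the setting of \eqref{eq:kappa}, the theorem applies with $\rho=\bar\rho$ for any $\beta>0$, provided
\[
\sigma\le\frac{\beta^2}{50(\beta+\Delta)\sqrt{L^2+2\beta\Lambda\Delta}} .
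\]
This is stricter than \eqref{eq:threshold}, but it is again independent of $T$ and $d$. The gap also controls the generated distribution. By \eqref{eq:pdl} and \eqref{eq:quad}, the KL divergence of the path law under $a^n$ from the optimal path law is at most $M_n/(1-\rho)$.

Each theorem rests on a one-step lemma. The first lemma uses the fact that, after smoothing, a small uniform error in the value is a small error in its Hessian. Concavity therefore passes from $V^*$ to the computed value, and we need not track the regularity of the iterates.

\begin{Lemma}[One-step error analysis for PI-FT]\label{lem:one}
Let $\kappa_t\le\kappa<1$, and suppose that $0\le V^*_{t+1}-\widehat V_{t+1}\le\varepsilon$. Put $q=\kappa+\varepsilon/(2\beta)$ and $\zeta=\varepsilon/(2\beta_t)$. Suppose that $m_t\ge m\ge1$ and $4q^{2m}\le1-q$. Then, with $a^*=a_t^*(y)$,
\begin{align}
V_t^*(y)-\widehat V_t(y)&\le\E^{a^*}_{t,y}\big[(V^*_{t+1}-\widehat V_{t+1})(Y_{t+1})\big]+2q^{2m}\beta_t|a^*|^2,\label{eq:one1}\\
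|a_t^{(j)}(y)-a^*|&\le\kappa^j|a^*|+\frac{\zeta}{1-\kappa}\qquad(j\ge0).\label{eq:one2}
\end{align}
Under Assumption~\ref{ass:lip},
\begin{equation}\label{eq:one3}
\Lip(V_t^*-\widehat V_t)\le\frac{\ell_t\beta_t}{\sigma_t}\Big(\kappa^{m+1}\rho_t+\frac{\zeta}{1-\kappa}+\frac{q^{m+1}}{1-q}(\rho_t+\zeta)\Big).
\end{equation}
\end{Lemma}

\begin{proof}
\underline{Step 1: The control.}
Fix $y$, and write $\cT=\cT_t[V^*_{t+1}](y,\cdot)$ and $\widehat\cT=\cT_t[\widehat V_{t+1}](y,\cdot)$. The map $\cT$ is $\kappa$-Lipschitz and fixes $a^*$. By \eqref{eq:sm2}, the difference $\cT-\widehat\cT$ is bounded by $\zeta$ and is $\zeta$-Lipschitz. Hence $|a_t^{(j+1)}-a^*|\le\kappa|a_t^{(j)}-a^*|+\zeta$, which gives \eqref{eq:one2}. It also follows that $\widehat\cT$ is $q$-Lipschitz, and $q<1$.

\underline{Step 2: The value.}
Let $g=Q_t[\widehat V_{t+1}](y,\cdot)$. By \eqref{eq:T}, the eigenvalues of $-\nabla^2g$ lie in $[(1-q)\beta_t,2\beta_t]$. The maximizer $\tilde a$ of $g$ is the fixed point of $\widehat\cT$, so $|\widehat a_t(y)-\tilde a|\le q^m|\tilde a|$. Therefore
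\begin{align*}
\widehat V_t(y)&\ge g(\tilde a)-\beta_tq^{2m}|\tilde a|^2\\
&\ge g(a^*)+\frac{(1-q)\beta_t}2|\tilde a-a^*|^2-2\beta_tq^{2m}\big(|\tilde a-a^*|^2+|a^*|^2\big)
\ \ge\ g(a^*)-2\beta_tq^{2m}|a^*|^2 .
\end{align*}
Subtracting this from $V_t^*(y)=Q_t[V^*_{t+1}](y,a^*)$ gives \eqref{eq:one1}.

\underline{Step 3: The gradient of the value.}
The iterates depend on $y$ only through $z=b_t(y)$, and they are smooth in $z$. Write $a_t^{(j)}=A^{(j)}\circ b_t$ and $\widehat V_t=\widehat U\circ b_t$. Differentiating the update gives $\|\sigma_t\nabla A^{(j+1)}\|\le q(1+\|\sigma_t\nabla A^{(j)}\|)$, so $\|\sigma_t\nabla A^{(j)}\|\le q/(1-q)$. Also $|A^{(j+1)}-A^{(j)}|\le q^j|A^{(1)}|\le q^j(\rho_t+\zeta)$. For $j=m_t$, the chain rule and Theorem~\ref{thm:reg}(iii) give
\[
\frac{\sigma_t}{\beta_t}\nabla(\widehat U-U_t)=A^{(j+1)}-A_t+\sigma_t(\nabla A^{(j)})^\top\big(A^{(j+1)}-A^{(j)}\big).
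\]
Step 1 applies at every $z\in\R^d$ and bounds $|A^{(j+1)}-A_t|$ by $\kappa^{m+1}\rho_t+\zeta/(1-\kappa)$. Composing with $b_t$ proves \eqref{eq:one3}.
\end{proof}

In Algorithm~\ref{alg:sync} the gap can be much larger than $\beta$, so the one-step objective built from $V^n$ need not be concave. We argue differently, by following the old gap $X_t=V_t^*-V_t^n$ along the new dynamics. The next lemma bounds the drift of this process. It also shows that the new control can be poor only where the gap fluctuates or the update is large.

\begin{Lemma}[One-step error analysis for the synchronous update]\label{lem:sync}
Suppose that $\rho\ge\max\{\rho_t,\kappa_t\}$ and $\rho(1+M_n)\le1/50$. Fix $y$, and put $a=a_t^n(y)$, $a'=a_t^{n+1}(y)$, $x=X_t(y)$, and
\[
\xi=X_{t+1}\big(b_t(y)+\sigma_t(a'+W)\big)-x,\qquad v=\E\xi^2,\qquad D=D_t(y,a'),\qquad I=\frac{\beta_t}4|a'-a|^2 .
\]
Then
\begin{align}
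-\E\xi&\ge D+I-6\rho^2v/\beta,\label{eq:drift}\\
D&\le8\rho^2I+\tfrac13\,\E\min\{6\xi^2/\beta,\ |\xi|\}.\label{eq:loss}
\end{align}
\end{Lemma}

\begin{proof}
Let $f=Q_t[V^*_{t+1}](y,\cdot)$, $g=Q_t[V^n_{t+1}](y,\cdot)$, $\psi=f-g$, and $a^*=a_t^*(y)$. The points $a,a',a^*$ lie in the ball of radius $\rho$, and $|\xi|\le\beta M_n$. The hypothesis gives
\begin{equation}\label{eq:small}
\rho\le1/50,\qquad\rho^2M_n\le\rho^2(1+M_n)^2/4\le10^{-4}.
\end{equation}

\underline{Step 1: Change of measure.}
Let $|h|\le2\rho$ and $Z=e^{h\cdot W-|h|^2/2}$. Then $\psi(a'+h)=x+\E[\xi Z]$. For a unit vector $\nu$, differentiation in $h$ gives $\partial_\nu^i\psi(a'+h)=\E[\xi N_i]$ for $i=1,2$, where
\[
N_1=Z\,\nu\cdot(W-h),\qquad N_2=Z\big((\nu\cdot(W-h))^2-1\big).
\]
We use the identity $\E[Z^kF(W-h)]=e^{k(k-1)|h|^2/2}\,\E F(W+(k-1)h)$. Since $|h|\le1/25$, it gives
\begin{gather*}
\E N_1^2\le e^{|h|^2}(1+|h|^2)\le\tfrac54,\qquad
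\E N_1^4\le e^{6|h|^2}(3+54|h|^2+81|h|^4)\le4,\\
\E N_2^2\le e^{|h|^2}(2+4|h|^2+|h|^4)\le3 .
\end{gather*}

\underline{Step 2: The drift.}
Since $x=f(a^*)-g(a)$, we have $-\E\xi=x-\psi(a')=D+g(a')-g(a)$. The point $a'$ is the projection of $a+\nabla g(a)/\beta_t$ onto a convex set containing $a$. Hence $\nabla g(a)\cdot(a'-a)\ge\beta_t|a'-a|^2$. On the segment from $a$ to $a'$, Step 1 gives
\[
\|\nabla^2\psi\|\le\sqrt{3v}\le\beta_t/4+3v/\beta_t,
\]
while $\|\nabla^2f\|\le(1+\rho)\beta_t\le5\beta_t/4$. By Taylor's theorem and $|a'-a|\le2\rho$,
\[
g(a')-g(a)\ge\Big(\frac{\beta_t}4-\frac{3v}{2\beta_t}\Big)|a'-a|^2\ge I-\frac{6\rho^2v}{\beta}.
\]
This proves \eqref{eq:drift}.

\underline{Step 3: The loss.}
Split $\xi=\xi_1+\xi_2$, where $\xi_1=\xi\mathbf 1\{|\xi|\le\beta/6\}$. By Step 1 and H\"older's inequality, $|\nabla\psi(a)|\le p_1+p_2$, where
\[
p_1^2=\tfrac54\E\xi_1^2,\qquad p_2^{4/3}=4^{1/3}\,\E|\xi_2|^{4/3}\le(4\beta M_n)^{1/3}\,\E|\xi_2| .
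\]
We have $a'=\Pi_\rho\big(\cT_t[V^*_{t+1}](y,a)-\nabla\psi(a)/\beta_t\big)$. The maps $\Pi_\rho$ and $\cT_t[V^*_{t+1}](y,\cdot)$ both fix $a^*$, and their Lipschitz constants are at most $1$ and $\rho$. So $\delta=|a'-a^*|$ satisfies $\delta\le\rho(\delta+|a'-a|)+(p_1+p_2)/\beta_t$. Since also $\delta\le2\rho$,
\[
(1-\rho)\delta\le\rho|a'-a|+p_1/\beta_t+\min\{p_2/\beta_t,\,2\rho\}.
\]
The square of the minimum is at most $(p_2/\beta_t)^{4/3}(2\rho)^{2/3}$. Moreover $3(1+\rho)/(2(1-\rho)^2)\le8/5$. Hence \eqref{eq:quad} gives
\[
D\le\frac85\Big(4\rho^2I+\frac{5}{4\beta}\E\xi_1^2+(16\rho^2M_n)^{1/3}\,\E|\xi_2|\Big)
\le8\rho^2I+\frac2\beta\E\xi_1^2+\frac13\E|\xi_2| ,
\]
where the last step uses \eqref{eq:small}. This is \eqref{eq:loss}.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\varepsilon=8\kappa^{2m}\cC$ in Lemma~\ref{lem:one}. By \eqref{eq:burn}, $q-\kappa=4\kappa^{2m}\cC/\beta\le\kappa(1-\kappa)/(4m)$. Hence
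\[
(q/\kappa)^{2m}\le e^{1/2}<2,\qquad1-q\ge\tfrac34(1-\kappa),\qquad4q^{2m}\le8\kappa^{2m}\le\tfrac12(1-\kappa)\le1-q .
\]
We prove \eqref{eq:val} by backward induction. It holds at $t=T$, where $\cC_T=0$. If it holds at $t+1$, then Lemma~\ref{lem:one} applies, and \eqref{eq:one1} gives
\[
V_t^*(y)-\widehat V_t(y)\le8\kappa^{2m}\Big(\E^{a^*}_{t,y}\,\cC_{t+1}(Y_{t+1})+\frac{\beta_t}2|a_t^*(y)|^2\Big)=8\kappa^{2m}\cC_t(y).
\]
The lower bound follows from $\widehat V_{t+1}\le V^*_{t+1}$ and the Bellman equation. So the lemma applies at every step, with $\zeta=4\kappa^{2m}\cC/\beta_t$. Multiplying \eqref{eq:one2} by $c_t$ gives \eqref{eq:ctl}.

Finally, $m+1\le2m$ implies $q^{m+1}/(1-q)\le3\kappa^{m+1}/(1-\kappa)$. The bracket in \eqref{eq:one3} is therefore at most $4(\kappa^{m+1}\rho_t+\zeta)/(1-\kappa)$. Since $\beta_t\rho_t/\sigma_t\le L_{t+1}$, this proves \eqref{eq:grad}.
\end{proof}

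\begin{proof}[Proof of Theorem~\ref{thm:sync}]
We prove \eqref{eq:rec} under the assumption $M_n\le M_0$. Since \eqref{eq:rec} implies $M_{n+1}\le M_n$, induction then gives it for all $n$. We use the notation of Lemma~\ref{lem:sync} and put $\bar x=\beta M_n$, so that $x$ and $x+\xi$ lie in $[0,\bar x]$.

\underline{Step 1: A comparison principle.}
Let $\Psi$ be nondecreasing on $[0,\bar x]$ with $\Psi(0)=0$. Suppose that
\begin{equation}\label{eq:super}
\Psi(x)-\E\Psi(x+\xi)\ge D\qquad\text{at every }(t,y).
\end{equation}
Sum \eqref{eq:super} along the chain controlled by $a^{n+1}$, and use $X_T=0$ and \eqref{eq:pdl}. This gives $V_t^*-V_t^{n+1}\le\Psi(X_t)$. Hence $\beta M_{n+1}\le\Psi(\bar x)$.

\underline{Step 2: Global decrease.}
Put $\theta=6/\beta$, $\mu=12\rho^2/\beta$, and
\[
\Psi(x)=x-\frac{e^{\theta(x-\bar x)}-e^{-\theta\bar x}}{2\theta}+\mu x(2\bar x-x).
\]
With $w=\frac12e^{\theta(x-\bar x)}\in(0,\frac12]$, we have $\Psi'(x)=1-w+2\mu(\bar x-x)$. By \eqref{eq:small}, $1-w\le\Psi'(x)\le2$. A direct expansion gives
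\[
\Psi(x)-\Psi(x+\xi)=-\Psi'(x)\xi+\frac w\theta\big(e^{\theta\xi}-1-\theta\xi\big)+\mu\xi^2 .
\]
For all real $s$ we have $e^s-1-s\ge\frac13\min\{s^2,|s|\}$. For $s\ge-1$ this follows from $e^s\ge1+s+s^2/2+s^3/6$. For $s\le-1$, convexity gives $e^s-1-s\ge|s|/e$. Taking expectations and using \eqref{eq:drift} and \eqref{eq:loss},
\begin{align*}
\Psi(x)-\E\Psi(x+\xi)&\ge\Psi'(x)\big(D+I-6\rho^2v/\beta\big)+w(D-8\rho^2I)+\mu v\\
&\ge(1-w)D+\tfrac12I-\mu v+wD-4\rho^2I+\mu v\ \ge\ D .
\end{align*}
Step 1 now gives $M_{n+1}\le M_n-\frac1{12}(1-e^{-6M_n})+12\rho^2M_n^2$. Moreover,
\[
12\rho^2M_n^2\le\frac{12}{2500}\,\frac{M_n}{1+M_n}\le\frac{12}{2500}\big(1-e^{-6M_n}\big).
\]
Since $\frac1{12}-\frac{12}{2500}>\frac1{13}$, the first bound in \eqref{eq:rec} follows.

\underline{Step 3: Fast decrease near the optimum.}
Now take $\Psi(x)=8\rho^2x+3x(2\bar x-x)/\beta$. Then $8\rho^2\le\Psi'\le8\rho^2+6M_n$, so $6\rho^2\Psi'\le1$ by \eqref{eq:small}. By \eqref{eq:drift} and \eqref{eq:loss},
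\[
\Psi(x)-\E\Psi(x+\xi)=-\Psi'(x)\E\xi+3v/\beta\ge8\rho^2I+2v/\beta\ge D .
\]
Step 1 gives the second bound in \eqref{eq:rec}.

\underline{Step 4: Counting rounds.}
While $M_n\ge1/12$, each round lowers $M_n$ by at least $(1-e^{-1/2})/13>1/34$. After $\lceil34M_0\rceil$ rounds, $z_n=6M_n$ is therefore at most $1/2$. From then on $z_n$ is nonincreasing and
\[
z_{n+1}\le8\rho^2z_n+z_n^2/2\le\max\{\rho z_n,\ z_n^2\}.
\]
Let $n_1$ and $n_2$ be the last two terms in \eqref{eq:count}. Among the next $n_1+n_2$ rounds, either $n_1$ rounds satisfy $z_{n+1}\le z_n^2$, or $n_2$ rounds satisfy $z_{n+1}\le\rho z_n$. In both cases $z_n\le\epsilon$ at the end.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Parameterized formulation}
Following \cite[Section 4.1]{HRX}, let $u_t=K_t\phi$, where $\phi:\R^d\to\R^p$ is a fixed feature map and $K_t\in\R^{d\times p}$. Write $\mathbf K=(K_0,\dots,K_{T-1})$, and let $J(\mathbf K)$ be the expected objective when $Y_0\sim\mathcal N(0,I_d)$. That section conjectures that gradient ascent on $J$ converges linearly under realizability, and it sketches an argument. Two points remain to be handled: the smoothness of $J$, and the dependence of the law of $Y_t$ on the earlier matrices, which could weaken the curvature in $K_t$ during training.

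\begin{Assumption}[Features and realizability]\label{ass:feat}
The map $\phi$ has at most linear growth, and no nontrivial linear combination of its components vanishes almost everywhere. There are matrices $K_t^*$ such that $u_t^*=K_t^*\phi$.
\end{Assumption}

\begin{Theorem}[Linear convergence of policy gradient]\label{thm:param}
Suppose that Assumptions~\ref{ass:lip} and~\ref{ass:feat} hold and that $\kappa_t<1$ for all $t$. For every $\mathbf K^0$ there are $\eta_0,\mu,C>0$ with $\mu\eta_0<1$ such that, for $0<\eta\le\eta_0$, the iterates $\mathbf K^{n+1}=\mathbf K^n+\eta\nabla J(\mathbf K^n)$ satisfy
\[
C^{-1}\|\mathbf K^n-\mathbf K^*\|_F^2\le J(\mathbf K^*)-J(\mathbf K^n)\le(1-\mu\eta)^n\big(J(\mathbf K^*)-J(\mathbf K^0)\big).
\]
\end{Theorem}

The constants here come from compactness. Unlike those of Section~\ref{sec:alg}, they may depend on $T$, $d$, the features and the initial point.

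\begin{proof}
Put $F=J(\mathbf K^*)-J$. We may assume that $\mathbf K^0\ne\mathbf K^*$.

\underline{Step 1: Smoothness.}
The density of $(Y_0,\dots,Y_T)$ at $\mathbf y$ is a constant multiple of $\exp(-\frac12|y_0|^2-\frac12\sum_t|w_t|^2)$, where
\[
\sigma_tw_t=y_{t+1}-\alpha_t^{-1/2}\big(y_t+(1-\alpha_t)K_t\phi(y_t)\big).
\]
For $\mathbf K$ in a bounded set, linear growth gives $|\mathbf y|\le C'(1+|y_0|+\sum_t|w_t|)$. The density is thus bounded by a fixed Gaussian function of $\mathbf y$. The payoff, the exponent, and their derivatives in $\mathbf K$ grow at most polynomially in $\mathbf y$. By dominated convergence, $F$ is smooth and $\Sigma_t(\mathbf K)=\E[\phi(Y_t)\phi(Y_t)^\top]$ is continuous. The matrix $\Sigma_t$ depends only on $K_0,\dots,K_{t-1}$. It is positive definite because $Y_t$ has a positive density.

\underline{Step 2: Compact sublevel sets.}
By \eqref{eq:pdl} and \eqref{eq:quad},
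\[
F(\mathbf K)\ge\sum_t\frac{(1-\kappa_t)\beta_t}{2c_t^2}\,\lambda_{\min}(\Sigma_t(\mathbf K))\,\|K_t-K_t^*\|_F^2 .
\]
Let $S=\{F\le F(\mathbf K^0)\}$. If $K_0,\dots,K_{t-1}$ are bounded on $S$, then $\lambda_{\min}(\Sigma_t)$ is bounded away from zero on $S$, and so $K_t$ is bounded on $S$. By forward induction, $S$ is compact and $F\ge C^{-1}\|\mathbf K-\mathbf K^*\|_F^2$ on $S$ for some $C$. Since $S$ is a neighborhood of $\mathbf K^*$, the Hessian $\nabla^2F(\mathbf K^*)$ is positive definite.

\underline{Step 3: No other stationary point.}
This step is the backward argument of \cite{HRX}; see also \cite{BR}. Let $\mathbf K\ne\mathbf K^*$, and let $t$ be the last index with $K_t\ne K_t^*$. Vary $K_t$ alone. In \eqref{eq:pdl}, the terms before $t$ do not change and the terms after $t$ vanish. The remaining term is convex in $K_t$, zero at $K_t^*$, and positive elsewhere. Hence $\nabla F(\mathbf K)\ne0$.

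\underline{Step 4: Gradient domination.}
The ratio $\|\nabla F\|_F^2/F$ is continuous and positive on $S\setminus\{\mathbf K^*\}$. It is bounded away from zero near $\mathbf K^*$, because the Hessian there is positive definite. So $\|\nabla F\|_F^2\ge2\mu F$ on $S$ for some $\mu>0$. Choose $B>\mu$ that bounds the gradient and the Hessian of $F$ within distance $1$ of $S$, and set $\eta_0=1/B$. For $\mathbf K\in S$, Taylor's theorem gives
\[
F(\mathbf K-\eta\nabla F(\mathbf K))\le F(\mathbf K)-\frac\eta2\|\nabla F(\mathbf K)\|_F^2\le(1-\mu\eta)F(\mathbf K).
\]
The iterates therefore stay in $S$, and both bounds follow.
\end{proof}

\subsection{Continuous-time limit}
In continuous time, the comparison argument of Theorem~\ref{thm:sync} needs no projection and no smallness condition. Consider
\[
dY_t=b(t,Y_t)\,dt+\sigma_t\big(a(t,Y_t)\,dt+dB_t\big),\qquad
V^a(t,y)=\E^a_{t,y}\Big[r(Y_T)-\frac\beta2\int_t^T|a(s,Y_s)|^2ds\Big],
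\]
where $B$ is a Brownian motion and $\beta>0$ is constant. Assume that $b$, $r$ and $t\mapsto\sigma_t>0$ are smooth, that $\osc r\le\Delta$, and that the spatial derivatives of $b$ and $r$ of each positive order are bounded. The sizes of these derivatives will play no role. Policy iteration starts from $a^0=0$ and sets $V^n=V^{a^n}$ and $a^{n+1}=\sigma_t\nabla V^n/\beta$. As before, let $M_n=\beta^{-1}\sup(V^*-V^n)$.

\begin{Theorem}[Policy iteration in continuous time]\label{thm:cont}
For all $n\ge0$,
\[
M_{n+1}\le M_n-1+e^{-M_n}.
\]
In particular, with $N=\lceil\Delta/\beta\rceil$, we have $M_{N+k}\le2^{1-2^k}$ for all $k\ge0$.
\end{Theorem}

\begin{proof}
The Cole--Hopf formula gives $V^*(t,y)=\beta\log\E^0_{t,y}e^{r(Y_T)/\beta}$ and $a^*=\sigma_t\nabla V^*/\beta$. We use the standard fact that a Feynman--Kac expectation is a classical solution of its Kolmogorov equation, with bounded spatial derivatives of all orders, when its data are smooth and bounded and the data and coefficients have bounded spatial derivatives of each positive order \cite[Chapter 2]{Krylov}. This applies to $e^{V^*/\beta}$ and, by induction, to every $V^n$.

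Let $\mathcal L^n=\partial_t+(b+\sigma_ta^n)\cdot\nabla+\frac12\sigma_t^2\operatorname{tr}\nabla^2$, $X^n=V^*-V^n$ and $\delta^n=a^n-a^*$. The equations for $V^*$ and $V^n$ give
\[
-\mathcal L^nX^n=\tfrac\beta2|\delta^n|^2,\qquad\sigma_t\nabla X^n=-\beta\delta^{n+1}.
\]
Therefore
\[
-\mathcal L^{n+1}X^n=\tfrac\beta2|\delta^n|^2+\beta(\delta^{n+1}-\delta^n)\cdot\delta^{n+1}
=\tfrac\beta2|\delta^{n+1}|^2+\tfrac\beta2|\delta^{n+1}-\delta^n|^2 .
\]
Let $\Psi(x)=x-\beta(e^{x/\beta-M_n}-e^{-M_n})$, and put $w=e^{X^n/\beta-M_n}\in(0,1]$. Then $\Psi'(X^n)=1-w$ and $\Psi''(X^n)=-w/\beta$, so
\[
-\mathcal L^{n+1}\Psi(X^n)\ge(1-w)\tfrac\beta2|\delta^{n+1}|^2+w\,\tfrac\beta2|\delta^{n+1}|^2=-\mathcal L^{n+1}X^{n+1}.
\]
Both $\Psi(X^n)$ and $X^{n+1}$ vanish at time $T$. It\^o's formula gives $X^{n+1}\le\Psi(X^n)\le\Psi(\beta M_n)$, which is the stated recursion.

Suppose that $M_N>1$. Then $M_0,\dots,M_N$ all exceed $1$, and consecutive terms decrease by at least $1-1/e$. Hence $\sum_{i<N}e^{-M_i}\le e^{-1}/(1-e^{-(1-1/e)})<1$. Summing the recursion gives $M_N\le M_0-N+1\le1$, a contradiction. So $M_N\le1$, and $M_{n+1}\le M_n^2/2$ gives the last assertion.
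\end{proof}

\section{Conclusion}
For bounded Lipschitz rewards, the regularization needed to fine-tune a diffusion model is set by the size of one denoising step and does not grow with the dimension or the horizon. Above the threshold \eqref{eq:threshold}, PI-FT converges linearly, and the leading constant of the threshold cannot be improved. For smaller steps, the number of synchronous rounds is at most linear in $\Delta/\beta$ and logarithmic in the inverse accuracy. We do not know whether the linear dependence is necessary, or whether the synchronous algorithm has a horizon-free rate all the way down to \eqref{eq:threshold}. Sampling error and nonlinear parameterizations are outside this analysis.

\begin{thebibliography}{99}

\bibitem{BK} A.~Barua and S.~Khodadadian. Finite-time analysis of the natural policy gradient in finite-horizon Markov decision processes. arXiv:2607.22982, 2026.

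\bibitem{BR} J.~Bhandari and D.~Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 2024.

\bibitem{Black} K.~Black, M.~Janner, Y.~Du, I.~Kostrikov, and S.~Levine. Training diffusion models with reinforcement learning. In \emph{ICLR}, 2024.

\bibitem{Cen} S.~Cen, C.~Cheng, Y.~Chen, Y.~Wei, and Y.~Chi. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 70, 2022.

\bibitem{Conforti} G.~Conforti. Coupling by reflection for controlled diffusion processes: turnpike property and large time behavior of Hamilton Jacobi Bellman equations. arXiv:2206.04009, 2022.

\bibitem{AM} C.~Domingo-Enrich, M.~Drozdzal, B.~Karrer, and R.~T.~Q. Chen. Adjoint matching: Fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. In \emph{ICLR}, 2025.

\bibitem{DBW} J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM Journal on Optimization}, 22, 2012.

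\bibitem{Fan} Y.~Fan, O.~Watkins, Y.~Du, H.~Liu, M.~Ryu, C.~Boutilier, P.~Abbeel, M.~Ghavamzadeh, K.~Lee, and K.~Lee. DPOK: Reinforcement learning for fine-tuning text-to-image diffusion models. In \emph{NeurIPS}, 2023.

\bibitem{Gomes} D.~A. Gomes, X.~Guo, Y.~Kim, H.~V. Tran, and Y.~P. Zhang. Newton's method and policy iterations for viscous Hamilton--Jacobi equations. arXiv:2611.15678, 2026.

\bibitem{Hamilton} R.~S. Hamilton. A matrix Harnack estimate for the heat equation. \emph{Communications in Analysis and Geometry}, 1, 1993.

\bibitem{HRX} Y.~Han, M.~Razaviyayn, and R.~Xu. Stochastic control for fine-tuning diffusion models: Optimality, regularity, and convergence. arXiv:2412.18164, 2024; revised August 2025.

\bibitem{Ho20} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.

\bibitem{Jiao} Y.~Jiao, P.~Wu, J.~Z. Yang, R.~Zhang, and T.~Zhou. Policy and value iteration for entropy-regularized stochastic control. arXiv:2611.34002, 2026.

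\bibitem{KL} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem{KSS} B.~Kerimkulov, D.~\v{S}i\v{s}ka, and \L.~Szpruch. Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. \emph{SIAM Journal on Control and Optimization}, 58, 2020.

\bibitem{Kob} M.~Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Annals of Probability}, 28, 2000.

\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{MWZ} J.~Ma, G.~Wang, and J.~Zhang. Convergence analysis for entropy-regularized control problems: A probabilistic approach. \emph{SIAM Journal on Control and Optimization}, 64, 2026. arXiv:2406.10959.

\bibitem{MRR} A.~Moitra, A.~Risteski, and D.~Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.

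\bibitem{Mou} W.~Mou. Is RL fine-tuning harder than regression? A PDE learning approach for diffusion models. arXiv:2509.02528, 2025.

\bibitem{Polyak} B.~T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 3, 1963.

\bibitem{Tang} W.~Tang. Fine-tuning of diffusion models via stochastic control: entropy regularization and beyond. arXiv:2403.06279, 2024.

\bibitem{Williams} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8, 1992.

\bibitem{YDT} W.~Yu, Q.~Du, and W.~Tang. A proximal gradient algorithm for entropy-regularized stochastic control: a convergence rate analysis. arXiv:2612.14350, 2026.

\end{thebibliography}

\end{document}
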